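\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Exact Sum-of-Squares Certificates of Viability for Unconstrained Inputs under an Isolated Tangency Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Positivstellensatz test for Control Barrier Functions (CBFs) checks that each boundary state of a set has a velocity that does not point outward. With unconstrained inputs, this is neither sufficient nor necessary for the interior states to have safe trajectories. We give a test that is both, for polynomial control-affine systems and sets defined by finitely many strict polynomial inequalities. We assume a constraint qualification and a tangency condition. The latter concerns the boundary points where neither the inputs nor their Lie brackets yield a strictly inward velocity: the Lie algebra of the input fields must have locally constant rank there, and these points must be isolated in the orbits of the input fields. Under these assumptions the set is viable, up to escape to infinity when it is unbounded, if and only if a sum-of-squares identity holds, and viability is decidable for rational data. If the rank is constant outside a finite set, the assumptions hold for almost all constraints of sufficiently high degree, and for almost every single such constraint the identity needs only second derivatives. Without the tangency condition, no algorithmically checkable certificate is both sound and complete, even for balls that pass the CBF test.
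\end{abstract}

\section{Introduction}
\label{sec:intro}

A safety certificate for a control system should imply that the state can be kept inside a given set. Control Barrier Functions (CBFs) \cite{ames} replace this statement about trajectories by an inequality at each state. For polynomial systems with unconstrained inputs, Clark \cite[Theorem 4]{clark21} expressed the boundary form of that inequality as a sum-of-squares (SOS) identity. The identity excludes states with $b=0$, $L_gb=0$ and $L_fb<0$, where $b$ is the barrier, $f$ is the drift and $g$ is the input matrix. It is then used to place $\{b\ge0\}$ in the viability kernel of a surrounding safe region.

The passage from states to trajectories is classical for compact convex input sets \cite{aubin}. For unconstrained inputs it fails in both directions. We exhibit a disc that satisfies the identity although an open subset of it is forced out under every input. We also exhibit a set that violates the identity although all of its interior states can be kept inside forever.

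This paper finds the condition that does characterize safety. Large inputs move the state almost instantly along the orbits of the input vector fields. An outward drift is therefore harmless at a boundary point from which such an orbit leads into the set. Where the orbit only touches the set from outside, an outward drift is fatal, and we call the point a \emph{trap}. Our contributions are the following.
\begin{itemize}
\item Under a constraint qualification and an isolated tangency condition (Assumptions \ref{as:cq} and \ref{as:iso}), we prove that $\{b_1>0,\ldots,b_k>0\}$ is viable if and only if there is no trap, and if and only if an SOS identity holds (Theorem \ref{th:main}). No strict margin is required of the drift. For bounded sets, viability means safety for all time. For unbounded sets it allows escape to infinity within the set. On this class, viability is decidable for rational data.
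\item For one constraint, we write the identity explicitly in two cases. The first is a single input whose tangencies have finite order. The second is almost every constraint of sufficiently high degree, provided that the input Lie algebra has constant rank outside a finite set.
\item We prove that some restriction such as Assumption \ref{as:iso} is unavoidable. Among balls that pass the test of \cite{clark21}, the viable instances are not recursively enumerable.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} collects the tools. Section \ref{sec:verification} proves the main theorem. Section \ref{sec:special} treats special cases and the impossibility result. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest work is \cite{clark21} and its extension \cite{clark22}, which covers unions, intersections and polyhedral input sets. In \cite{clark22}, viability is defined as the pointwise tangent condition, and the certificates are exact for that condition. Other algebraic tests address input limits \cite{dai}, linear programming relaxations \cite{pond}, unions of CBFs \cite{jiang} and differential-algebraic systems \cite{zhang}. They also certify first-order inequalities at individual states. It is known that such inequalities need care. The comparison function must satisfy a uniqueness condition \cite{konda}, and the minimum-norm CBF controller can be unbounded near boundary points where $L_fb$ and $L_gb$ both vanish \cite{alyaseen}. Our theorem allows such points.

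Several of our ingredients come from geometric control. Using large inputs to follow Lie brackets is the enlargement technique of Jurdjevic and Kupka, see \cite{jurdjevic}. Eliminating the input directions by projection is used for convex invariant sets of linear systems in \cite{legat}. In state-constrained optimal control, a bracket transversal to the boundary replaces the inward pointing condition in \cite{motta,colombo}, and the matrix of second Lie derivatives appears in \cite{colombo}. Those are sufficient conditions, aimed at regularity of value functions. The difficult points for us are those where all brackets are tangent to the boundary. We know of no earlier necessary and sufficient algebraic certificate for the existence of safe trajectories in this setting.

NP-hardness of invariance problems is shown in \cite{ahmadi,clark22}. Our impossibility proof encodes integers by rotations, a device also used in \cite{ouaknine}.

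\section{Preliminaries and Background}
\label{sec:prelim}

We write $L_Yb=\nabla b\,Y$ for the Lie derivative of $b$ along a vector field $Y$. We use the following form of the Positivstellensatz.

\begin{Theorem}[\cite{stengle,bcr}]
\label{th:psatz}
Let $\pi_j$ and $\sigma_1,\ldots,\sigma_k$ be finitely many real polynomials. There is no point at which all $\pi_j=0$ and all $\sigma_i>0$ if and only if
\[
\sum_j\eta_j\pi_j+\sum_{J\subseteq\{1,\ldots,k\}}\alpha_J\prod_{i\in J}\sigma_i+\prod_{i=1}^k\sigma_i^{2\nu}=0
\]
for some polynomials $\eta_j$, SOS polynomials $\alpha_J$ and integer $\nu\ge0$.
\end{Theorem}

For fixed $\nu$ and fixed degrees, finding the multipliers is a semidefinite program. We also use effective quantifier elimination over the reals \cite{bcr}.

Let $g_1,\ldots,g_m$ be polynomial vector fields on $\R^n$. Let $\Delta(x)$ be the span at $x$ of these fields and all their iterated Lie brackets. Starting from $X_j=g_j$, append brackets $[g_i,X_j]$ until all of them lie in the $\R[x]$-module generated by the list. This stops because $\R[x]$ is Noetherian, and it can be carried out with Gr\"obner bases. The result is a polynomial matrix $X=(X_1\ \cdots\ X_q)$ whose range at every $x$ is $\Delta(x)$. We need three standard facts.
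\begin{itemize}
\item[(G1)] $\R^n$ is partitioned into connected immersed submanifolds, called \emph{leaves}, with tangent spaces $\Delta(x)$ \cite{nagano}.
\item[(G2)] For an open set $O$, the points joined to $x\in O$ by concatenations of forward and backward integral curves of the $g_j$ in $O$ form an immersed submanifold, the orbit of $x$ in $O$. Every $X_j$ is tangent to it \cite{sussmann}.
\item[(G3)] If $\dim\Delta=r$ near a point, there are local analytic coordinates $(\xi,z)\in\R^r\times\R^{n-r}$ in which $\Delta$ is spanned by the $\xi$-directions (Frobenius' theorem).
\end{itemize}
For small $v\in\R^q$, let $E(x,v)$ be the point reached from $x$ at time one along the vector field $Xv$. The map $E(x,\cdot)$ is a submersion into the leaf of $x$ at $v=0$. Its restriction to the row space $R(x)$ of $X(x)$ is a local diffeomorphism onto the leaf.

Finally, \emph{definable} means definable in the structure $\R_{\mathrm{an}}$. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes and balls, and it is closed under first-order definitions. It has the following properties \cite{vddm,miller}.
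\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection.
\item[(D2)] A definable map on an open set is $C^1$ outside a relatively closed null set. If it takes finitely many values, it is locally constant outside such a set.
\item[(D3)] For a definable function $\psi(x,\rho)$, $\rho>0$, there is a finite set of exponents such that, for each $x$, either $\psi(x,\rho)=0$ for all small $\rho$, or $\psi(x,\rho)/\rho^{\gamma}$ has a finite nonzero limit as $\rho\downarrow0$ for some $\gamma$ in that set.
\end{itemize}

\section{Problem Formulation: Viability Verification}
\label{sec:verification}

We state the problem, characterize viability geometrically, and then convert the characterization into an SOS identity.

\subsection{Problem Statement and Background on CBFs}

Consider the polynomial system
\begin{equation}
\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
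\end{equation}
where $g$ has columns $g_1,\ldots,g_m$. Given polynomials $b_1,\ldots,b_k$, put $b=\min_ib_i$ and
\[
S=\{b\ge0\},\quad \Omega=\{b>0\},\quad I(x)=\{i:b_i(x)=0\}.
\]

\begin{definition}
A \emph{trajectory} is a solution of (\ref{eq:sys}) on an interval $[0,t_+)$ for an input that is locally integrable there. It is \emph{complete} if $t_+=\infty$ or if it is unbounded. A set is \emph{viable} if each of its points starts a complete trajectory that stays in the set. The \emph{viability kernel} of a set $\mathcal C$ consists of the states from which some trajectory stays in $\mathcal C$ for all $t\ge0$.
\end{definition}

\begin{problem}
Find an algebraic certificate that exists if and only if $\Omega$ is viable.
\end{problem}

For $k=1$, the certificate of \cite{clark21} is
\begin{equation}
\label{eq:old}
\eta b+\sum_{j=1}^m\theta_jL_{g_j}b+\alpha_0-\alpha_1L_fb+(L_fb)^{2\nu}=0
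\end{equation}
with $\alpha_0,\alpha_1$ SOS, where we take the sign of $\alpha_0$ from \cite{clark22}. By Theorem \ref{th:psatz}, it is solvable exactly when $L_fb\ge0$ on $\{b=0,\ L_gb=0\}$. This does not imply viability.

\begin{example}
\label{ex:disc}
Let $x=(s,y)$ and $P=y-1-s+s^2$, and take
\[
b=2-s^2-y^2,\quad f=(1,\,1-2s),\quad g=P\cdot(s,y).
\]
Since $L_fP=0$, the sign of $P$ is constant along every trajectory. On the parabola $P=0$ we have
\begin{equation}
\label{eq:parabola}
b=(1-s)^3(1+s),\quad L_fb=-(1-s)^2(2+4s).
\end{equation}
On the circle $b=0$, the function $L_gb=-4P$ vanishes only at $(1,1)$ and $(-1,-1)$, where $L_fb$ equals $0$ and $8$. Hence (\ref{eq:old}) is solvable.

The set $S\cap\{P\ge0\}$ has nonempty interior, misses the origin and lies in the half-plane $y\ge s$. On this set the polar angle has derivative
\[
\frac{s-2s^2-y}{s^2+y^2}\le-\frac{1+s^2}{s^2+y^2}\le-\frac12
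\]
for every input. No trajectory from this set can stay in $S$ for longer than $2\pi$. On the parabola $\dot s=1$, so those states also leave $\mathcal C=\{b\ge-1\}$. Thus the viability assertion of \cite[Theorem 4]{clark21} needs a further hypothesis.
\end{example}

Our first assumption is the constraint qualification used in \cite{clark22}. For $k=1$ it says that $\nabla b\ne0$ on $\{b=0\}$.

\begin{assumption}
\label{as:cq}
For each $x\in S\setminus\Omega$ there is $e\in\R^n$ with $\nabla b_i(x)e>0$ for all $i\in I(x)$.
\end{assumption}

It implies that $S$ is the closure of $\Omega$ and that $\partial S=S\setminus\Omega$.

\begin{definition}
A point $x\in\partial S$ is an \emph{entry point} if some $v\in\R^q$ satisfies
\begin{equation}
\label{eq:entry}
\nabla b_i(x)\big(f(x)+X(x)v\big)>0\quad\text{for all }i\in I(x).
\end{equation}
It is an \emph{exit point} if some $v$ makes all these numbers negative. It is a \emph{peak} if it has a neighborhood in its leaf that misses $\Omega$. A \emph{trap} is a peak that is also an exit point. The \emph{critical set} $K$ consists of the points of $\partial S$ that are not entry points.
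\end{definition}

The set $K$ is closed and semialgebraic. For $k=1$ it is given by $b=0$, $L_fb\le0$ and $L_{X_j}b=0$ for all $j$. A trap is then a boundary point at which $L_fb<0$ and $b$ has a local maximum along the leaf.

At a trap, (\ref{eq:entry}) cannot hold even with weak inequalities. Otherwise, subtracting an exit direction would give a vector in $\Delta(x)$ that strictly increases all active $b_i$, and $x$ would not be a peak. Hence every trap lies in $K$, and the pointwise conditions of \cite{clark21,clark22} imply that there is no trap.

\begin{assumption}[Isolated tangency]
\label{as:iso}
For each $x\in K$, (a) $\dim\Delta$ is constant near $x$, and (b) some neighborhood of $x$ in its leaf contains no other point of $K$.
\end{assumption}

In Example \ref{ex:disc}, part (a) fails at $(1,1)$. Both assumptions are in force for the rest of this section.

\subsection{Viability and Traps}

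For $x\in\Omega$, let $T(x)\in(0,\infty]$ be the supremum of the times for which a piecewise constant input can keep the state in $\Omega$, starting from $x$.

\begin{Lemma}
\label{lem:T}
The function $T$ is lower semicontinuous. It is constant on every connected open subset of a leaf that lies in $\Omega$. If an integral curve of $f+Xv$ runs in $\Omega$ from $x$ to $x'$ in time $t\ge0$, then $T(x)\ge t+T(x')$.
\end{Lemma}

\begin{proof}
Lower semicontinuity follows from continuous dependence on the initial state. Suppose that an integral curve of $\pm g_j$ joins $x$ to $x'$ in $\Omega$ in time $t$. Apply $u_j=\pm1/\epsilon$, with the other inputs zero, for time $\epsilon t$. As $\epsilon\downarrow0$, the rescaled trajectory converges uniformly to the curve. It therefore stays in $\Omega$ for small $\epsilon$, and lower semicontinuity at $x'$ gives $T(x)\ge T(x')$. By symmetry, $T(x)=T(x')$. Thus $T$ is constant on orbits in $\Omega$. By (G2), it is constant along integral curves of $Xv$ in $\Omega$, and hence locally constant on leaves.

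The last claim holds for $v=0$ by concatenation. For general $v$, alternate the flows of $f$ and $Xv$, each $l$ times for time $t/l$. As $l\to\infty$ this path converges uniformly to the given curve. For large $l$ it lies in $\Omega$, and its endpoint $x_l$ satisfies $T(x)\ge t+T(x_l)$. Lower semicontinuity at $x'$ finishes the proof.
\end{proof}

\begin{Lemma}
\label{lem:chart}
Each $\bar x\in K$ is the origin of analytic coordinates $(\xi,w,y)\in\R^r\times\R^{n-r-1}\times\R$, defined near a set
\[
U=\{|\xi|\le\rho,\ |w|\le\rho,\ |y|\le\rho'\},
\]
with the following properties on $U$. The space $\Delta$ is spanned by the $\xi$-directions. For $i\notin I(\bar x)$, $b_i>0$. For $i\in I(\bar x)$, $b_i$ is a positive analytic multiple of $y+p_i(\xi,w)$, where $p_i$ is analytic and $|p_i|<\rho'$.
\end{Lemma}

\begin{proof}
Start with the coordinates (G3). The vector $e$ of Assumption \ref{as:cq} is not in $\Delta(\bar x)$, since otherwise adding a large multiple of it to $f(\bar x)$ would give (\ref{eq:entry}). A linear change that preserves the $\xi$-directions makes $e$ the $y$-direction. Apply the implicit function theorem to each active $b_i$, and choose first $\rho'$ and then $\rho$ small.
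\end{proof}

In these coordinates we write $z=(w,y)$, $p=\min_{i\in I(\bar x)}p_i$ and $B=y+p(\xi,w)$, so that $B$ has the sign of $b$. Let $F=(F_w,F_y)$ be the $z$-component of $f$. Then $\dot z=F(x)$ in $U$ for every input. Let $M>0$ bound $|F|$ on $U$, and let $\ell$ be a Lipschitz constant for both $F$ and $B$ on $U$.

A point $x\in\partial S$ interior to $U$ is a peak exactly when its $\xi$-coordinate is a local maximizer of $p(\cdot,w)$. We call the peak \emph{strict} if this local maximum is strict. The point is an entry (exit) point exactly when, for some $a\in\R^r$, all the functions $y+p_i$ with $i\in I(x)$ have positive (negative) derivative along $(a,F(x))$.

For a closed ball $D$ in $\xi$-space, define
\[
V_D(w)=\max_{\xi\in D}p(\xi,w),\qquad \Phi_D(z)=y+V_D(w).
\]
Thus $\Phi_D(z)$ is the largest value of $B$ on $D\times\{z\}$, and $\Phi_D$ is $\ell$-Lipschitz. The next lemma shows that the drift at a peak does not decrease it to first order.

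\begin{Lemma}
\label{lem:key}
Suppose that there is no trap. Let $x^\circ=(\xi^\circ,z^\circ)$ be a peak interior to $U$ that is strict or is an entry point. For every sufficiently small ball $D$ centered at $\xi^\circ$,
\begin{equation}
\label{eq:key}
\Phi_D(z^\circ+hF(x^\circ))-\Phi_D(z^\circ)\ge-o(h)\quad\text{as }h\downarrow0.
\end{equation}
\end{Lemma}

\begin{proof}
For small $D$ we have $\Phi_D(z^\circ)=0$. If $x^\circ$ is an entry point, there is $a$ with $B(\xi^\circ+ha,z^\circ+hF(x^\circ))>0$ for small $h>0$, and (\ref{eq:key}) follows.

If $x^\circ$ is strict, take $D$ so small that $\xi^\circ$ is the only maximizer of $p(\cdot,w^\circ)$ on $D$. By (D1), choose a definable maximizer $\xi(w)$ of $p(\cdot,w)$ on $D$. By uniqueness and compactness, $\xi(w)\to\xi^\circ$ as $w\to w^\circ$. For $w$ near $w^\circ$, the point
\[
x(w)=(\xi(w),w,-V_D(w))
\]
is therefore a peak, and $x(w)\to x^\circ$ as $w\to w^\circ$.

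By (D2), near almost every such $w$ the map $\xi(\cdot)$ is $C^1$ and the set $I(x(\cdot))$ is constant. Fix such a $w$ and put $a=\frac{\partial\xi}{\partial w}F_w(x(w))$. For each $i\in I(x(w))$, differentiate the local identity $V_D(\cdot)=p_i(\xi(\cdot),\cdot)$. It shows that the derivative of $y+p_i$ along $(a,F(x(w)))$ equals
\[
F_y(x(w))+\nabla V_D(w)F_w(x(w))=\nabla\Phi_D\,F(x(w)).
\]
This number does not depend on $i$. It is nonnegative, since otherwise $x(w)$ would be a trap. Hence
\[
\nabla\Phi_D(z)F(x^\circ)\ge-\ell\,|F(x(w))-F(x^\circ)|
\]
for almost every $z$ near $z^\circ$, and the right side tends to zero as $z\to z^\circ$. By Fubini's theorem, this bound can be integrated along almost every nearby segment parallel to $F(x^\circ)$. Continuity of $\Phi_D$ then gives (\ref{eq:key}).
\end{proof}

\begin{proposition}
\label{prop:trap}
(a) Every trap is a strict peak and has a neighborhood from which no complete trajectory stays in $S$. (b) If there is no trap, then $\Omega$ is viable with piecewise constant inputs.
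\end{proposition}

\begin{proof}
\emph{Part (a).} Let $\bar x$ be a trap, and use the coordinates of Lemma \ref{lem:chart} at $\bar x$. Since $\bar x$ is an exit point, there are $a\in\R^r$, $c>0$ and a set $U'=\{|\xi|\le\delta,\ |z|\le\epsilon\}$ interior to $U$ such that
\begin{equation}
\label{eq:out}
\nabla(y+p_i)(x)\,(a,F(x'))\le-c
\end{equation}
for all $x,x'\in U'$ and $i\in I(\bar x)$. All boundary points in $U'$ are then exit points.

We have $p(\xi,0)\le0$ for small $\xi$. A small zero $\xi\ne0$ of $p(\cdot,0)$ would give another trap, hence another point of $K$, near $\bar x$ in its leaf. By Assumption \ref{as:iso}(b), the peak $\bar x$ is strict. Shrink $\delta$ so that $p(\xi,0)<0$ for $0<|\xi|\le\delta$, and let $D=\{|\xi|\le\delta\}$. Then shrink $\epsilon$ so that, for $|z|\le\epsilon$, we have $B<0$ on $\partial D\times\{z\}$ and all maximizers of $p(\cdot,w)$ on $D$ are interior to $D$.

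Consider a complete trajectory in $S$ with $|\xi(0)|<\delta$ and $|z(0)|<\epsilon/2$. It cannot leave $U'$ through $|\xi|=\delta$, and $|\dot z|\le M$. So it is defined and lies in $U'$ up to time $t_1=\epsilon/(2M)$. Fix $t\in(0,t_1]$ and let $\xi'$ maximize $p(\cdot,w(t))$ on $D$. For small $h>0$ we have $z(t-h)=z(t)-h\bar F$, where $\bar F$ is an average of values of $F$ on $U'$. By (\ref{eq:out}),
\begin{align*}
\Phi_D(z(t-h))&\ge B(\xi'-ha,\,z(t)-h\bar F)\\
&\ge\Phi_D(z(t))+ch.
\end{align*}
The Lipschitz function $\Phi_D(z(\cdot))$ thus has derivative at most $-c$ almost everywhere, so
\[
0\le B(x(t_1))\le\Phi_D(z(t_1))\le\Phi_D(z(0))-ct_1.
\]
Since $\Phi_D(0)=0$, this is impossible for $x(0)$ close to $\bar x$.

\emph{Part (b).} We claim that every $\bar x\in S$ has a neighborhood on whose intersection with $\Omega$ the function $T$ has a positive lower bound.

\emph{Case I: $\bar x\notin K$.} Choose $v$ satisfying (\ref{eq:entry}) at $\bar x$, with $v=0$ if $\bar x\in\Omega$. On a ball around $\bar x$, the $b_i$ with $i\in I(\bar x)$ increase along $f+Xv$ and the others are positive. Integral curves from a smaller ball stay in this ball for a fixed time. They stay in $\Omega$ during that time if they start there, so Lemma \ref{lem:T} gives the claim.

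\emph{Case II: $\bar x\in K$.} Use the coordinates of Lemma \ref{lem:chart}. By Assumption \ref{as:iso}(b), there is $\delta\in(0,\rho)$ such that the sphere $\{|\xi|=\delta,\ z=0\}$ misses $K$. By Case I and compactness, there are $\tau>0$ and $0<\epsilon<\min\{\rho,\rho'\}$ with
\begin{equation}
\label{eq:side}
T>\tau\quad\text{on }\Omega\cap\{|\xi|=\delta,\ |z|\le\epsilon\}.
\end{equation}
Decrease $\tau$ so that $M\tau\le\epsilon/2$. We show that $T>\tau$ on $\Omega\cap\{|\xi|<\delta,\ |z|<\epsilon/2\}$.

Suppose that a point $x_0$ of this set has $T(x_0)\le\tau$. Put $\kappa=\ell^2+1$, and let $\mathcal A$ be the set of $(t,x)\in[0,\tau]\times U$ with
\begin{gather*}
|\xi|\le\delta,\qquad |z|\le\epsilon/2+Mt,\\
B(x)\ge B(x_0)e^{-\kappa t},\qquad T(x)\le\tau-t.
\end{gather*}
It contains $(0,x_0)$. It is compact, because the bound on $B$ keeps $x$ in a compact subset of $\Omega$ and $T$ is lower semicontinuous. Let $t^*$ be the largest time in $\mathcal A$. Since $T>0$, we have $t^*<\tau$. Among the points with $(t^*,x)\in\mathcal A$, choose $x^*=(\xi^*,z^*)$ with the largest value $\beta>0$ of $B$.

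By (\ref{eq:side}), $|\xi^*|<\delta$. By Lemma \ref{lem:T}, $T(\xi,z^*)=T(x^*)$ for $\xi$ near $\xi^*$. The choice of $x^*$ therefore makes $\xi^*$ a local maximizer of $p(\cdot,w^*)$. Hence
\[
x^\circ=(\xi^*,w^*,y^*-\beta)
\]
is a peak. It is interior to $U$ because $|p|<\rho'$.

We may assume that $x^\circ$ is strict or is an entry point. If it is neither, then $x^\circ\in K$, and there are $\xi'\ne\xi^*$ arbitrarily close to $\xi^*$ with $p(\xi',w^*)=p(\xi^*,w^*)$. By Assumption \ref{as:iso}(b) at $x^\circ$, the point $(\xi',w^*,y^*-\beta)$ is an entry point when $\xi'$ is close enough. We then replace $x^*$ by $(\xi',z^*)$, which has the same values of $B$ and $T$.

Choose a ball $D\subset\{|\xi|<\delta\}$ around $\xi^*$ such that (\ref{eq:key}) holds and $D\times\{z^*\}\subset\Omega$, with $\Phi_D(z^*)=\beta$. Let $x(h)$ be the trajectory from $x^*$ with $u=0$. Then $z(h)=z^*+hF(x^*)+o(h)$ and $|F(x^*)-F(x^\circ)|\le\ell\beta$. Increments of $\Phi_D$ are unchanged by a translation in $y$, so (\ref{eq:key}) gives
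\[
\Phi_D(z(h))\ge\beta-\ell^2\beta h-o(h)\ge\beta e^{-\kappa h}
\]
for small $h>0$. For such $h$, the set $D\times\{z(h)\}$ lies in $\Omega$ and contains $x(h)$. By Lemma \ref{lem:T}, on this set
\[
T=T(x(h))\le T(x^*)-h\le\tau-t^*-h.
\]
Also $|z(h)|\le\epsilon/2+M(t^*+h)$. A maximizer of $B$ on $D\times\{z(h)\}$ thus gives an element of $\mathcal A$ with time $t^*+h$. This contradiction proves the claim.

Now start at any $x_1\in\Omega$. From $x_j$, apply a piecewise constant input that keeps the state in $\Omega$ for time $\frac12\min\{1,T(x_j)\}$, and call the endpoint $x_{j+1}$. If these times have infinite sum, the trajectory is defined for all $t\ge0$. Otherwise $T(x_j)\to0$. By the claim, $(x_j)$ then has no accumulation point, so the trajectory is unbounded. In both cases it is complete.
\end{proof}

\subsection{Verification by Sums of Squares}

Leaves are in general not algebraic. We next show that peaks are nevertheless determined by a bounded number of derivatives. For $N\ge1$, let
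\[
E_N(x,v)=\sum_{j=0}^N\frac1{j!}\,(L_{Xv}^j\,\mathrm{id})(x)
\]
be the Taylor polynomial of $E$ in $v$. It is a polynomial in $(x,v)$. Let $\mathcal P_N$ be the set of $x\in\partial S$ such that $b(E_N(x,v))<|v|^N$ for all sufficiently small $v\ne0$.

\begin{Lemma}
\label{lem:jet}
Each $\mathcal P_N$ is semialgebraic and contains all peaks. For large $N$, it equals the set of peaks.
\end{Lemma}

\begin{proof}
Quantifier elimination shows that $\mathcal P_N$ is semialgebraic. A point $x\in\partial S$ is a peak exactly when $b(E(x,v))\le0$ for all small $v$. For fixed $x$,
\begin{equation}
\label{eq:taylor}
b(E_N(x,v))=b(E(x,v))+O(|v|^{N+1}),
\end{equation}
so every peak lies in $\mathcal P_N$.

Let $d$ bound the degrees of the $X_j$. For a polynomial vector field of degree at most $d$ with coefficient vector $a$, let $\Theta(a)$ be the point reached from the origin at time one. The map $\Theta$ is analytic near a small closed cube centered at $a=0$. We have $E(x,v)=x+\Theta(a(x,v))$, where $a(x,v)$ is the coefficient vector of $x'\mapsto X(x+x')v$. This vector is polynomial in $(x,v)$ and vanishes at $v=0$. Hence $E$ is definable on the set where $a(x,v)$ lies in the cube. Put
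\[
\psi(x,\rho)=\max_{|v|=\rho}b(E(x,v))
\]
when the whole sphere $|v|=\rho$ lies in that set, and $\psi=0$ otherwise.

Take $N$ larger than all the exponents that (D3) provides for $\psi$. If $x\in\partial S$ is not a peak, then $\psi(x,\rho)>0$ for arbitrarily small $\rho$. By (D3), $\psi(x,\rho)\ge2\rho^N$ for all small $\rho$. By (\ref{eq:taylor}), $x\notin\mathcal P_N$.
\end{proof}

In a quantifier-free description of $\mathcal P_N$, replace each inequality $\pi>0$ by $\zeta^2\pi=1$ with a new variable. Combine equations by sums of squares for conjunctions and by products for disjunctions. This yields a polynomial $Q_N$ with
\[
\mathcal P_N=\{x:Q_N(x,\zeta)=0\text{ for some }\zeta\}.
\]
For $v\in\R^q$ and $c\in\R$, define
\[
\sigma_i(x,v,c)=c\,b_i(x)-\nabla b_i(x)\big(f(x)+X(x)v\big).
\]
We can now state the main result.

\begin{Theorem}
\label{th:main}
Under Assumptions \ref{as:cq} and \ref{as:iso}, the following are equivalent for system (\ref{eq:sys}).
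\begin{enumerate}
\item[(i)] $\Omega$ is viable with piecewise constant inputs.
\item[(ii)] $\Omega$ is viable.
\item[(iii)] The states that start a complete trajectory in $S$ are dense in $S$.
\item[(iv)] There is no trap.
\item[(v)] There are integers $N\ge1$ and $\nu\ge0$, a polynomial $\eta$ and SOS polynomials $\alpha_J$ in $(x,v,c,\zeta)$ with
\begin{equation}
\label{eq:cert}
\eta\,Q_N+\sum_{J\subseteq\{1,\ldots,k\}}\alpha_J\prod_{i\in J}\sigma_i+\prod_{i=1}^k\sigma_i^{2\nu}=0.
\end{equation}
\end{enumerate}
If these hold and $S$ is bounded, then $\Omega$ lies in the viability kernel of every set $\mathcal C\supseteq\Omega$.
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) because $\Omega$ is dense in $S$. Proposition \ref{prop:trap} shows that (iii) implies (iv) and that (iv) implies (i).

A point $x\in\partial S$ is an exit point exactly when all $\sigma_i(x,v,c)$ are positive for some $(v,c)$, since a large $c$ takes care of the inactive constraints. By Theorem \ref{th:psatz}, (\ref{eq:cert}) is therefore solvable for a given $N$ exactly when $\mathcal P_N$ contains no exit point. By Lemma \ref{lem:jet}, this implies (iv) for every $N$, and it follows from (iv) for large $N$. Finally, a complete trajectory in a bounded set is defined for all time.
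\end{proof}

\begin{corollary}
\label{cor:decide}
There is an algorithm that decides whether $\Omega$ is viable, given $f,g,b_1,\ldots,b_k$ with rational coefficients that satisfy Assumptions \ref{as:cq} and \ref{as:iso}.
\end{corollary}

\begin{proof}
For $N=1,2,\ldots$, decide two sentences by quantifier elimination. The first says that $\mathcal P_N$ contains no exit point. It holds for some $N$ exactly when there is no trap. The second says that some exit point $x$ satisfies $b(E_N(x,v))\le-|v|^N$ for all small $v\in R(x)$. By (\ref{eq:taylor}), such a point is a trap.

Conversely, let $x$ be a trap. If $R(x)=\{0\}$, the second sentence holds trivially. Otherwise Proposition \ref{prop:trap}(a) gives $b(E(x,v))<0$ for small nonzero $v\in R(x)$. Apply (D3) to the maximum of this function over spheres in $R(x)$. We get $b(E(x,v))\le-2|v|^N$ for some $N$ and all small $v\in R(x)$, and (\ref{eq:taylor}) gives the second sentence. So the search stops with the correct answer.
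\end{proof}

\section{Special Cases and Limits of Verification}
\label{sec:special}

The polynomial $Q_N$ comes from quantifier elimination. We give two cases where this step is not needed, and then consider systems that violate Assumption \ref{as:iso}.

\subsection{Single Input}

\begin{Theorem}
\label{th:single}
Let $m=k=1$, let Assumption \ref{as:cq} hold, and let $N\ge1$. Suppose that no point satisfies $L_fb\le0$ and $b=L_gb=\cdots=L_g^Nb=0$. Then $\Omega$ is viable if and only if, for each even $j$ with $2\le j\le N$, there are polynomials $\theta_l$, SOS polynomials $\alpha_0,\ldots,\alpha_3$ and an integer $\nu\ge0$ with
\begin{multline*}
\sum_{l=0}^{j-1}\theta_lL_g^lb+\alpha_0-\alpha_1L_fb-\alpha_2L_g^jb\\
+\alpha_3(L_fb)(L_g^jb)+\big((L_fb)(L_g^jb)\big)^{2\nu}=0.
\end{multline*}
If $g$ is a nonzero constant vector and $S$ is bounded, the hypothesis on $N$ holds for every $N\ge\deg b$.
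\end{Theorem}

\begin{proof}
Here $X=g$ and $K=\{b=L_gb=0,\ L_fb\le0\}$. For $x\in K$, the function $v\mapsto b(E(x,v))$ has derivatives $L_g^lb(x)$ at zero, so it vanishes there to some order $j$ with $2\le j\le N$. Thus $g(x)\ne0$ and the zero is isolated, which gives Assumption \ref{as:iso}. The point is a trap exactly when $j$ is even, $L_g^jb(x)<0$ and $L_fb(x)<0$. Theorems \ref{th:psatz} and \ref{th:main} give the equivalence. For constant $g$ and $N\ge\deg b$, a point violating the hypothesis would lie on a line contained in $S$.
\end{proof}

\subsection{Generic Constraints}

The rank hypothesis of the next theorem holds, for example, for every constant input matrix and for a single input field with finitely many zeros. For $k=1$, let $H$ be the $q\times q$ matrix with entries $L_{X_i}L_{X_j}b$, and let $Z$ be a $q\times q$ matrix of new variables.

\begin{Theorem}
\label{th:generic}
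Suppose that $\dim\Delta=r$ outside a finite set, and let $d\ge\max\{2,\,2(n-r)+1\}$. For Lebesgue almost every tuple $(b_1,\ldots,b_k)$ of polynomials of degree at most $d$, the following hold for every polynomial drift $f$.
\begin{enumerate}
\item[(a)] Assumptions \ref{as:cq} and \ref{as:iso} are satisfied.
\item[(b)] If $k=1$, then $\Omega$ is viable if and only if
\begin{multline}
\label{eq:second}
\eta b+\sum_{j=1}^q\theta_jL_{X_j}b+\sum_{i,j=1}^q\theta_{ij}[H+ZZ^\top]_{ij}\\
+\alpha_0-\alpha_1L_fb+(L_fb)^{2\nu}=0
\end{multline}
for some polynomials $\eta,\theta_j,\theta_{ij}$ and SOS polynomials $\alpha_0,\alpha_1$ in $(x,Z)$, and some integer $\nu\ge0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) For almost every tuple, no $b_i$ vanishes on the finite exceptional set. By Sard's theorem applied to the constant terms, for almost every tuple the active gradients are linearly independent at every point. This gives Assumptions \ref{as:cq} and \ref{as:iso}(a). Assumption \ref{as:iso}(b) is trivial if $r=0$, so let $r\ge1$.

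Cover the complement of the exceptional set by countably many charts (G3). Call $x$ a tangency if, for some nonempty $I$, the $b_i$ with $i\in I$ vanish at $x$ and their $\xi$-gradients are linearly dependent. Every point of $K$ is a tangency, whatever $f$ is. In the space of values and $\xi$-gradients, tangency is a finite union of submanifolds, of codimension at least
\[
|I|+\max\{0,\,r-|I|+1\}\ge r+1.
\]

Let $l=n-r+1$. In one chart, the $l$-tuples of distinct points with a common $z$ form a manifold of dimension $n-r+lr=l(r+1)-1$. Polynomials of degree $2l-1\le d$ interpolate arbitrary values and gradients at $l$ distinct points. Hence, in the product of the coefficient space with this manifold, the condition that all $l$ points are tangencies has codimension at least $l(r+1)$. Its projection to the coefficient space is null. So, for almost every $(b_1,\ldots,b_k)$, each slice $\{z=\mathrm{const}\}$ of each chart contains at most $n-r$ tangencies. This proves Assumption \ref{as:iso}(b).

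(b) In a chart, the equations $L_{X_j}b=0$ mean that $\partial_\xi b=0$. At such a point, $H=A^\top(\partial_\xi^2b)A$, where $A$ is the $r\times q$ matrix of $\xi$-components of $X$ and has rank $r$. By Theorem \ref{th:psatz}, (\ref{eq:second}) is solvable exactly when no point satisfies
\begin{equation}
\label{eq:bad}
b=0,\quad\partial_\xi b=0,\quad\partial_\xi^2b\preceq0,\quad L_fb<0.
\end{equation}
Every trap satisfies (\ref{eq:bad}). By Theorem \ref{th:main}, it remains to find a trap near any solution $x$ of (\ref{eq:bad}).

Polynomials of degree at most $d$ realize all $2$-jets. By the parametric transversality theorem, for almost every $b$ the map $(b,\partial_\xi b,\partial_\xi^2b)$ is transversal, in every chart, to each manifold
\[
\{0\}\times\{0\}\times\{\text{symmetric matrices of rank }j\}.
\]
Let $j$ be the rank of $\partial_\xi^2b(x)$. This matrix has a negative definite principal $j\times j$ block. Let $\Sigma$ be the Schur complement of that block, as a function of the point. The manifold above is locally defined by the vanishing of the first two components and of the Schur complement. So transversality says that $(b,\partial_\xi b,\Sigma)$ is a submersion at $x$. It therefore takes values $(0,0,-\epsilon\,\mathrm{Id})$, $\epsilon>0$, at points arbitrarily close to $x$. At these points $\partial_\xi^2b\prec0$ and $L_fb<0$, so they are traps.
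\end{proof}

Identity (\ref{eq:old}) is the case of (\ref{eq:second}) in which the multipliers of the bracket terms and of the second-order terms are zero.

\subsection{General Systems}

One might hope that a different certificate would make Assumption \ref{as:iso} unnecessary. The next result rules this out.

\begin{Theorem}
\label{th:undecidable}
From a polynomial $\Gamma\in\mathbb Z[a_1,\ldots,a_l]$ one can compute a system (\ref{eq:sys}) with integer coefficients such that, for $b=3l+3-|x|^2$, identity (\ref{eq:old}) is solvable and the following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma$ has no integer zero;
\item[(ii)] $\Omega$ is viable;
\item[(iii)] $S$ lies in the viability kernel of $\{b\ge-1\}$.
\end{enumerate}
Consequently, no family of finite, algorithmically checkable certificates is sound and complete for (ii), or for (iii), on these systems.
\end{Theorem}

\begin{proof}
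The state consists of $(s,y)$ and $3l+1$ planar vectors: $e$, and $\omega_j,\lambda_j,\mu_j$ for $j=1,\ldots,l$. One prime and two primes denote the first and second coordinates of a planar vector. Let $P$ be as in Example \ref{ex:disc}. Let $\tilde\Gamma(\omega)$ be the polynomial obtained by substituting $a_j=\omega_j''/\omega_j'$ in $\Gamma$ and clearing denominators with a power of $\prod_j\omega_j'$. With $\chi$ ranging over the $3l+1$ planar vectors, define
\begin{align*}
W&=P^2+\tilde\Gamma^2+\sum_\chi(|\chi|^2-1)^2,\\
\phi&=\prod_{j=1}^l(\omega_j')^2\Big[(1-\lambda_j')^2+\big(\mu_j'+(e')^2\big)^2\Big].
\end{align*}
The drift is $f=\phi\,(\partial_s+(1-2s)\partial_y)$. One input field rotates $e$ at unit rate. For each $j$, one input field rotates $\lambda_j$ at rate $\omega_j'$ and $\mu_j$ at rate $\omega_j''$. The remaining input fields are $W\partial_{x_1},\ldots,W\partial_{x_n}$.

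The drift and the rotations annihilate $W$, so $\{W=0\}$ is invariant under every input. On this set, $\omega$ is constant, $\dot s=\phi$, the function $\phi$ is bounded, and $b=(1-s)^3(1+s)$. If $b=0$ and $L_gb=0$, then $W=0$ and $s=\pm1$. By (\ref{eq:parabola}), $L_fb$ is then $0$ or $8\phi\ge0$. Thus (\ref{eq:old}) is solvable.

Suppose that $\Gamma$ has no integer zero. A state with $W\ne0$ is held at rest by a constant input. Let $W=0$. If some $\omega_j'=0$, then $\phi=0$ and $u=0$ holds the state at rest. Otherwise the ratios $a_j=\omega_j''/\omega_j'$ form a zero of $\Gamma$, so some $a_j$ is not an integer. Rotate $\lambda_j$ to $(1,0)$. Each further full turn of $\lambda_j$ rotates $\mu_j$ by $2\pi a_j$. A coset of a nontrivial subgroup of the circle meets every closed half-circle, so finitely many turns give $\mu_j'\le0$. Now rotate $e$ until $(e')^2=-\mu_j'$, which gives $\phi=0$. Large inputs complete these steps in arbitrarily short time, and hence with an arbitrarily small change in $s$ and $b$. Afterwards the state rests. This proves (ii) and (iii).

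Suppose that $a$ is an integer zero of $\Gamma$. Start from
\begin{gather*}
(s,y)=(0,1),\qquad e=\lambda_j=\mu_j=(1,0),\\
\omega_j=(1,a_j)/(1+a_j^2)^{1/2}.
\end{gather*}
Here $W=0$ and $b=1$. In complex notation, $\mu_j=\lambda_j^{a_j}$ holds at all times under every input. So $\lambda_j'=1$ forces $\mu_j'=1$, and $\phi$ has no zero on the compact set of possible values of $(e,\lambda,\mu)$. Then $\dot s$ has a positive lower bound, and both (ii) and (iii) fail.

A sound and complete family of checkable certificates would let us enumerate the polynomials without integer zeros. Those with integer zeros are also enumerable. Hilbert's tenth problem would be decidable, contrary to \cite{matiyasevich}.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example is a viable set that fails the CBF test.

\begin{example}
Let $\dot x_1=x_2$ and $\dot x_2=-x_1+u$. Consider a disc with an obstacle,
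\[
b_1=4-|x|^2,\qquad b_2=x_1^2+(x_2-1)^2-\tfrac14.
\]
Here $L_fb_1=0$, $L_fb_2=2x_1$ and $K=\{(\pm2,0),(-\frac12,1)\}$, so both assumptions hold. The points $(\pm2,0)$ are not exit points. The point $(-\frac12,1)$ is not a peak, since $L_g^2b_2=2$. By Theorem \ref{th:main}, every state of $\Omega$ can be kept in $\Omega$ forever. Yet every velocity at $(-\frac12,1)$ points strictly into the obstacle. So $S$ fails the tangent condition of \cite{clark22}, and no polynomial that defines $S$ with nonzero gradient on $\partial S$ satisfies (\ref{eq:old}).
\end{example}

Example \ref{ex:disc} shows that Assumption \ref{as:iso}(a) cannot be dropped. The same is true of Assumption \ref{as:iso}(b).

\begin{example}
Let $b=y-s^3$, $\dot s=1$ and $\dot y=(|\lambda|^2-1)^2+yu$, where $\lambda\in\R^2$ rotates at rate $u$. If $b=L_gb=0$, then $s=y=0$ and $L_fb\ge0$, so there is no trap. The set $K=\{s=y=0,\ |\lambda|=1\}$ is a whole leaf, and $\dim\Delta=1$ near it. Start at $(s,y)=(-2,-1)$ with $|\lambda|=1$, which lies in $\Omega$. Then $y$ stays negative. A trajectory in $S$ satisfies $s^3\le y<0$, so it is bounded and cannot reach time $2$. Thus $\Omega$ is not viable.
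\end{example}

Finally, $\Omega$ cannot be replaced by $S$ in Theorem \ref{th:main}(i), even when (\ref{eq:old}) holds.

\begin{example}
Let $b=y$, $\dot s=1$, $\dot\xi=u$ and $\dot y=-\pi^2+\pi^3u$, where $\pi=s-\xi^3$. The field $g$ has no zeros, and $K=\{y=\pi=0\}$ meets each leaf at most once. Also $L_fb=0$ wherever $L_gb=0$. So both assumptions hold, (\ref{eq:old}) is solvable, and $\Omega$ is viable. From the origin, however, any locally bounded input gives $\pi(t)=t+O(t^3)$. Then $\dot y<0$ for almost all small $t>0$, and the state leaves $S$ at once.
\end{example}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For polynomial systems with unconstrained inputs, and under Assumptions \ref{as:cq} and \ref{as:iso}, traps are the only obstruction to viability of $\{b_1>0,\ldots,b_k>0\}$. Their absence is equivalent to an SOS identity and is decidable for rational data. Without Assumption \ref{as:iso}, no checkable certificate is exact for all systems. Our results assert the existence of safe piecewise constant inputs. They do not bound those inputs, produce a continuous feedback, or bound the degree of the certificate. These questions, and an exact test for systems with both bounded and unbounded inputs, are left for future work.

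\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.

\bibitem{clark21} A. Clark, ``Verification and synthesis of control barrier functions,'' arXiv:2104.14001, 2021.

\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.

\bibitem{clark22} A. Clark, ``A semi-algebraic framework for verification and synthesis of control barrier functions,'' arXiv:2209.00081, 2022.

\bibitem{dai} H. Dai and F. Permenter, ``Convex synthesis and verification of control-Lyapunov and barrier functions with input constraints,'' arXiv:2210.00629, 2022.

\bibitem{pond} E. Pond and M. Hale, ``Fast verification of control barrier functions via linear programming,'' arXiv:2212.00598, 2022.

\bibitem{jiang} C. Jiang and A. Clark, ``Verification framework for the union of control barrier functions,'' arXiv:2606.07892, 2026.

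\bibitem{zhang} H. Zhang, M. H. Kazma, M. Ma, T. T. Johnson, and A. F. Taha, ``Verification and forward invariance of control barrier functions for differential-algebraic systems,'' arXiv:2603.13509, 2026.

\bibitem{konda} R. Konda, A. D. Ames, and S. Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Control Systems Letters}, vol. 5, 2021.

\bibitem{alyaseen} M. Alyaseen, N. Atanasov, and J. Cort\'es, ``Continuity and boundedness of minimum-norm CBF-safe controllers,'' arXiv:2306.07398, 2023.

\bibitem{jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{legat} B. Legat and R. M. Jungers, ``Geometric control of algebraic systems,'' arXiv:2101.06990, 2021.

\bibitem{motta} M. Motta, ``On nonlinear optimal control problems with state constraints,'' \emph{SIAM J. Control Optim.}, vol. 33, 1995.

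\bibitem{colombo} G. Colombo, N. T. Khalil, and F. Rampazzo, ``Rotational controls and uniqueness of constrained viscosity solutions of Hamilton-Jacobi PDE,'' arXiv:2110.08530, 2021.

\bibitem{ahmadi} A. A. Ahmadi, A. Majumdar, and R. Tedrake, ``Complexity of ten decision problems in continuous time dynamical systems,'' arXiv:1210.7420, 2012.

\bibitem{ouaknine} J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, ``On the decidability of membership in matrix-exponential semigroups,'' arXiv:1601.05002, 2016.

\bibitem{stengle} G. Stengle, ``A Nullstellensatz and a Positivstellensatz in semialgebraic geometry,'' \emph{Math. Ann.}, vol. 207, 1974.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{nagano} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol. 18, 1966.

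\bibitem{sussmann} H. J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol. 180, 1973.

\bibitem{vddm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.

\bibitem{miller} C. Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol. 68, 1994.

\bibitem{matiyasevich} Y. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\end{thebibliography}

\end{document}
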